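\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}
{\Large\bf The Size of the Steady-State Bifurcation Diagram of\\[3pt]
$n$ All-to-All Coupled FitzHugh-Nagumo Oscillators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A network of neurons can have many resting states, and their number changes with its parameters. For three identical, all-to-all coupled FitzHugh-Nagumo (FHN) neurons, Hanan, Mehta, Moroz and Pouryahya computed these changes by computer algebra. They left open the description of the stable states on the full parameter space. Here we describe the steady and the stable states of the same network for every $n\ge3$, and we prove lower bounds of the right order for the output of any such computation. The smallest decomposition of their parameter space has $\Theta(n^4)$ cells for the number of steady states, and $\Theta(n^2)$ cells for the number of stable ones. On the line $a=0$, $b=2$ that they tabulated, the number of steady states jumps at $\bigl(\frac16-\frac{2\pi}{81\sqrt3}\bigr)n^2+O(n)$ values of the coupling. These values come from the $3$-division polynomials of the curves $y^2=(s+k_0)(s+k_1)(s+k_2)$ with $k_0+k_1+k_2=n$. Polynomial size depends on the links being equal: after a generic, sufficiently small perturbation of their weights, the same line carries between $(\frac16-o(1))3^n$ and $n3^n$ jumps.
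\end{abstract}

\paragraph{The FitzHugh-Nagumo Model}
The FHN equations \cite{F,NAY} describe an excitable cell by a voltage $x$ and a recovery variable $y$. The network studied in \cite{HMMP} is
\begin{equation}\label{fhn}
\frac{dx_i}{dt}=x_i-\frac{x_i^3}{3}-y_i+g\sum_{l=1}^n(x_i-x_l),\qquad
\frac{dy_i}{dt}=\epsilon(x_i+a-by_i),\qquad i=1,\dots,n.
\end{equation}
We take $n\ge3$. The parameter space is the interior of the range used there,
\[
P=\{(a,b,g,\epsilon):\ |a|<2,\ b>0,\ 0<|g|<1,\ 0<\epsilon<0.1\}.
\]
A steady state is \emph{stable} if all eigenvalues of its Jacobian have negative real part, and \emph{synchronous} if all $x_i$ are equal.

A \emph{decomposition} for the number of steady (or stable) states is a finite family of disjoint connected open subsets of $P$, called cells, whose union is dense and on each of which that number is constant. The Discriminant Variety method \cite{LR} and Cylindrical Algebraic Decomposition \cite{Col} both produce such families. When only $g$ varies, a \emph{jump} is a value $g\in(-1,1)$ such that the numbers of steady states immediately to its left and to its right differ.

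\paragraph{Stationary points of the network}
The case $n=2$ was treated in \cite{CW}. For $n=3$, Ref.~\cite{HMMP} gives a decomposition for the steady states, and counts the stable states on the line $a=0$, $b=2$. Numerical discriminants were later applied to a ring of four cells \cite{HMBH}. Weakly coupled bistable units inherit the steady states of the uncoupled system \cite{MS}. These disappear as attractive coupling grows, and numerical work on a six-node graph led to the conjecture that the non-synchronous ones all do so in folds \cite{CCP}.

For all-to-all coupling it is well known that the coordinates of a steady state are roots of one cubic, and that the stable states are to be sought among those with at most two clusters. See \cite{SW,DS,SBK} for this idea in related models. We use it in Lemma~\ref{red} and at the start of the proof of Theorem~\ref{stable}. Symmetry readily gives polynomial upper bounds. A lower bound must also show that the bifurcations of different clusterings seldom coincide, which is a question of arithmetic. We know of no earlier lower bounds of this kind for \eqref{fhn}.

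At a steady state $y_i=(x_i+a)/b$, and
\begin{equation}\label{ss}
\frac{x_i^3}{3}-px_i+g\sum_l x_l+\frac ab=0,\qquad p=1-\frac1b+ng .
\end{equation}
If $p\le0$, then $x^3/3-px$ is injective and every steady state is synchronous. If $p>0$, put $x_i=2\sqrt p\,u_i$ and let $\bar u$ be the mean of the $u_i$. Then \eqref{ss} becomes
\begin{equation}\label{cheb}
T(u_i)+\kappa\bar u=h,\qquad T(u)=4u^3-3u,\quad \kappa=\frac{3ng}{p},\quad h=-\frac{3a}{2bp^{3/2}}.
\end{equation}
Let $\omega=e^{2\pi i/3}$. For a \emph{labelling} $j\in\{0,1,2\}^n$ put $\zeta_j=\frac1n\sum_i\omega^{j_i}$. Its \emph{type} $k(j)=(k_0\ge k_1\ge k_2)$ lists the sizes of its three classes. There are $n^2/12+O(n)$ types. For $z\in\C$ let
\[
f_z(\varphi)=\cos3\varphi+\re(ze^{i\varphi}),\qquad
\nu(z,h)=\#\{\varphi\bmod 2\pi:\ f_z(\varphi)=h\}.
\]

\begin{lemma}\label{red}
Let $p>0$, and suppose that $(\kappa,h)$ is on none of the lines $h=f_{\kappa\zeta_j}(\varphi)$ with $\sin3\varphi=0$. Then the number of non-synchronous steady states is $\frac16\sum_j\nu(\kappa\zeta_j,h)$, where $j$ runs over the non-constant labellings.
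\end{lemma}

\begin{proof}
In a non-synchronous state the common value $c=T(u_i)$ has two distinct real preimages, so $c=\cos3\varphi$ for some $\varphi$. Then $u_i=\cos(\varphi+2\pi j_i/3)$ with $j$ non-constant, and \eqref{cheb} reads $f_{\kappa\zeta_j}(\varphi)=h$. By hypothesis, every solution of this equation has $\sin3\varphi\ne0$, so the three cosines are distinct. Hence every solution $(j,\varphi)$ gives a non-synchronous state. Each state arises six times, since $c$ allows six values of $\varphi$ and each of them determines $j$.
\end{proof}

\paragraph{Algebraic tools}
Besides B\'ezout's theorem we use the following results.
\begin{itemize}
\item[(A)] The complement of $M$ real plane algebraic curves of bounded degree has $O(M^2)$ components. In a fixed semialgebraic family of sets, the interior of each member has a bounded number of components \cite{BPR}.
\item[(B)] If $X^3+Y^3=2Z^3$ in non-zero integers, then $X=Y$ \cite{E}.
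\item[(C)] Let $\Phi\in\Q[X_1,\dots,X_r,t]$ be irreducible, of degree at least $2$ in $t$. Then $\Phi(X,\cdot)$ has a rational root for only $O(R^{r-1/2}\log R)$ integer points $X\in[-R,R]^r$. This is a quantitative form of Hilbert's irreducibility theorem \cite{Coh,Se}.
\end{itemize}

For a type $k$ put $w_r=s+k_r$ for $r=0,1,2$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of the $w_r$. Define
\[
F_k(s)=w_0w_1w_2,\qquad \Psi_k=2F_kF_k''-(F_k')^2=4e_1e_3-e_2^2 .
\]
The quartic $\Psi_k$ has leading coefficient $3$ and is the $3$-division polynomial of $y^2=F_k(s)$. Expansion shows that $27\Psi_k$ is also the discriminant of the binary cubic
\begin{equation}\label{cubic}
w_0v_0^3+w_1v_1^3+w_2v_2^3,\qquad v_2=-v_0-v_1 .
\end{equation}
A vector $v\ne0$ with sum zero is a multiple root of \eqref{cubic} exactly when
\begin{equation}\label{mu}
w_0v_0^2=w_1v_1^2=w_2v_2^2=:\mu .
\end{equation}
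Call $k$ \emph{regular} if $\Psi_k$ is irreducible over $\Q$.

\begin{lemma}\label{quartic}
\emph{(i)} If $k_0>k_2$, then $\Psi_k$ changes sign at exactly two points $\sigma_k^-\le-k_0$ and $\sigma_k^+\ge-k_2$.

\emph{(ii)} If $k$ is regular, its parts are distinct, and $\Psi_k$ shares no root with the quartic of another type.

\emph{(iii)} For $R\ge1$, the number of non-regular types with $k_0-k_2\le R$ is $O(R)$, uniformly in $n$.
\end{lemma}

\begin{proof}
We have $\Psi_k'=12F_k$ and $\Psi_k(-k_r)=-F_k'(-k_r)^2$. So $\Psi_k\le0$ on $[-k_0,-k_2]$, and $\Psi_k$ is strictly monotone on either side of this interval. This gives (i). A repeated part gives a rational root. An irreducible $\Psi_k$ is determined by any of its roots, and it determines $F_k=\Psi_k'/12$. This gives (ii).

In (iii), the types with a repeated part number $O(R)$, so let the parts be distinct. We first show that $\Psi_k$ is not a product of two rational quadratics. In the variable $t=s+n/3$ we have $F_k=t^3+At+B$ and $\Psi_k/3=t^4+2At^2+4Bt-A^2/3$. Suppose that this equals $(t^2+\alpha t+c_1)(t^2-\alpha t+c_2)$ over $\Q$. Eliminating $c_1$ and $c_2$ gives
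\begin{equation}\label{res}
(3\alpha^2+4A)^3=16(4A^3+27B^2)=-16\bigl(\delta\delta'(\delta+\delta')\bigr)^2,
\qquad \delta=k_0-k_1,\quad \delta'=k_1-k_2 .
\end{equation}
Hence $\delta\delta'(\delta+\delta')$ is twice a cube. After division by $\gcd(\delta,\delta')$, the numbers $\delta,\delta',-\delta-\delta'$ are pairwise coprime with sum zero. Two of them are therefore cubes and the third is twice a cube, so $\delta=\delta'$ by (B). Then $B=0$ and $A=-\delta^2$, and \eqref{res} gives $\alpha=0$. Now $(c_1-c_2)^2=16A^2/3$, which is impossible over $\Q$.

It remains to count the types for which $\Psi_k$ has a rational root $s$. No $w_r$ vanishes there, because $\Psi_k(-k_r)\ne0$. The multiple root of \eqref{cubic} is rational, so we may take $v$ to be a primitive integer vector. By \eqref{mu}, $w$ is proportional to $(v_1^2v_2^2,\,v_0^2v_2^2,\,v_0^2v_1^2)$. Thus $(\delta,\delta')$ is proportional to
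\[
\bigl(v_2^3(v_0-v_1),\ v_0^3(v_1-v_2)\bigr).
\]
These two binary quartics have no common projective zero. So their values at $v$ have bounded greatest common divisor, and one of them has absolute value $\gg|v|^4$. Each $v$ therefore accounts for $O(R/|v|^4)$ pairs $(\delta,\delta')$. The sum of $|v|^{-4}$ over the non-zero points of a plane lattice converges, and $\delta,\delta',n$ determine $k$.
\end{proof}

The second lemma controls coincidences when $h$ is free. The equations $f_z(\varphi)=h$ and $f_z'(\varphi)=0$ say that $ze^{i\varphi}=h-\cos3\varphi-3i\sin3\varphi$. With $q=e^{i\varphi}$, this is
\begin{equation}\label{Lam}
z=\Lambda(q,h):=hq^{-1}-2q^2+q^{-4}.
\end{equation}
For real $t$ and $h$ let $K_{t,h}=\{t\Lambda(q,h):|q|=1\}$.

\begin{lemma}\label{lattice}
\emph{(i)} If $t$ is irrational, then $K_{t,h}$ contains at most $64$ points of $\Z[\omega]$.

\emph{(ii)} Only $O(n^{7/2}\log n)$ pairs of points of $\Z[\omega]$ of modulus at most $n$ lie on a common curve $K_{t,h}$ with $t$ rational.
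\end{lemma}

\begin{proof}
(i) We use the conjugation argument familiar from the counting of rational points, as in \cite{HB}. If $Z\in K_{t,h}$, then $(Z,\bar Z)$ lies on
\[
\Gamma_{t,h}=\{(Z_1,Z_2)=(t\Lambda(q,h),\,t\Lambda(1/q,h)):\ q\in\C^*\}.
\]
This is an irreducible curve of degree at most $8$. It determines $t$, because $Z_1^2/Z_2$ tends to $4t$ at the end $q\to\infty$ and to infinity at the end $q\to0$. Since $t\notin\Q(\omega)$, some automorphism $\chi$ of $\C$ fixes $\Q(\omega)$ and moves $t$. Our points then lie on the two different curves $\Gamma_{t,h}$ and $\Gamma_{\chi t,\chi h}$, and B\'ezout's theorem applies.

(ii) Consider the map
\[
\Pi(\varphi,\varphi',h,t)=\bigl(t\Lambda(e^{i\varphi},h),\ t\Lambda(e^{i\varphi'},h)\bigr)=(X_1+X_2\omega,\ X_3+X_4\omega),
\]
with real coordinates $X_1,\dots,X_4$. The five functions $X_1,\dots,X_4,t$ lie in $\Q(\omega)[e^{\pm i\varphi},e^{\pm i\varphi'},h,t]$, a domain of transcendence degree $4$. So they satisfy an irreducible relation $\Phi(X,t)=0$ over $\Q$. By (C) it suffices to show that $\deg_t\Phi\ge2$.

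With $c=\cos\varphi$ we have $\re\Lambda(e^{i\varphi},1)=(c-1)(2c+1)(4c^2+2c-3)$. Choose $\cos\varphi_0=(\sqrt{13}-1)/4$, so that $\Lambda(e^{i\varphi_0},1)$ is purely imaginary. As $\Lambda(1,1)=0$,
\[
\Pi(\varphi_0,0,1,1)=\Pi(-\varphi_0,0,1,-1).
\]
We have $\partial_h\Lambda=q^{-1}$ and $\partial_\varphi\Lambda=-iq^{-1}(h+8\cos3\varphi)$. At both points the Jacobian of $\Pi$ is therefore block triangular, and its determinant is a non-zero multiple of $(1-\cos3\varphi_0)(1+8\cos3\varphi_0)$. This is non-zero, since $\cos3\varphi_0=-2\cos^2\varphi_0\approx-0.85$. By the inverse function theorem, for all $X$ in an open set $\Phi(X,\cdot)$ has one root near $1$ and another near $-1$. So $\deg_t\Phi\ge2$.
\end{proof}

\paragraph{Results}
The first theorem extends the steady-state row of the table in \cite{HMMP} to every $n$, and gives its length.

\begin{theorem}\label{line}
Let $a=0$ and $b=2$. For $g\le-\frac1{2n}$ there are $3$ steady states. For all but finitely many $g>-\frac1{2n}$ their number is
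\begin{equation}\label{count}
3^n-\tfrac23\,\#\Bigl\{j\text{ non-constant}:\ \Psi_{k(j)}\bigl(\tfrac1{6g}\bigr)<0\Bigr\}.
\end{equation}
The number of jumps is
\[
\Bigl(\frac16-\frac{2\pi}{81\sqrt3}\Bigr)n^2+O(n).
\]
\end{theorem}

Table~\ref{tab} shows the first two cases. For $n=3$ the only quartic in \eqref{count} that changes sign is that of $k=(2,1,0)$. Its real roots are $s=-1\pm(1+2/\sqrt3)^{1/2}$, and they give the values $\mu_{16}$ and $\mu_{26}$ of \cite{HMMP}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
$n$ & Jumps in $g$ & Steady states, from left to right\\ \hline
3 & $-\frac16,\ -0.0675,\ 0.3562$ & $3,\ 15,\ 27,\ 15$\\ \hline
4 & $-\frac18,\ -\frac1{12},\ -\frac1{14},\ -0.0437,\ \frac14,\ 0.2941$ & $3,\ 29,\ 41,\ 65,\ 81,\ 69,\ 53$\\ \hline
\end{tabular}
\caption{Theorem~\ref{line} for three and four neurons. Decimals are rounded.}\label{tab}
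\end{table}

\begin{theorem}\label{cells}
The smallest decomposition of $P$ for the number of steady states has $\Theta(n^4)$ cells.
\end{theorem}

For the stable states, put $\beta=\min(\epsilon b,1/b)$. For $p>0$ and $|\psi|<\pi/2$ define
\begin{align*}
\lambda&=2-\frac{1/b-\beta}{p}, &
h_m(\psi)&=\sin3\psi+\frac\kappa2\bigl(\sin\psi+\sqrt3\,m\cos\psi\bigr),\\
d_\pm&=\lambda-2\sin^2\psi\pm\sqrt3\sin2\psi, &
Q&=d_+d_-+\frac\kappa6\bigl((1+m)d_-+(1-m)d_+\bigr).
\end{align*}

\begin{theorem}\label{stable}
Let $a$ be real, $g\ne0$ and $b,\epsilon>0$.

\emph{(i)} A synchronous steady state with value $x$ is stable if and only if $x^2>1-\beta+\max(0,ng)$. Other stable states require $p>0$. They are exactly the vectors with $\ell$ entries $\sqrt p\,(\sin\psi+\sqrt3\cos\psi)$ and $n-\ell$ entries $\sqrt p\,(\sin\psi-\sqrt3\cos\psi)$, where $1\le\ell\le n-1$, $m=2\ell/n-1$, $|\psi|<\pi/2$ and
\[
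h_m(\psi)=h,\quad Q>0,\quad d_++d_-+\tfrac\kappa3>0,\quad d_+>0\text{ if }\ell\ge2,\quad d_->0\text{ if }\ell\le n-2 .
\]

\emph{(ii)} For each $\ell$ there is at most one such $\psi$. The values $\ell\in[2,n-2]$ for which there is one are consecutive. The number of stable states is at most $2^n$, and this is attained in $P$.

\emph{(iii)} The smallest decomposition of $P$ for the number of stable states has $\Theta(n^2)$ cells.
\end{theorem}

For large $n$ the stable states, which were the computational obstacle in \cite{HMMP}, thus have the smaller diagram. Part (ii) also corrects one entry of the table in \cite{HMMP}. It reports $14$ stable states on $]\mu_{21},\mu_{22}[$, whereas three neurons have at most $8$, whatever the value of $\epsilon$.

Finally, replace the coupling in \eqref{fhn} by $g\sum_l\gamma_{il}(x_i-x_l)$, with real weights $\gamma_{il}=\gamma_{li}$.

\begin{theorem}\label{weights}
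Let $a=0$ and $b=2$. For all weights there are at most $n3^n$ jumps. For each $n$ there is a neighbourhood of $\gamma\equiv1$ in which almost every $\gamma$ has at least $J_n$ jumps, where $J_n=(\frac16-o(1))3^n$.
\end{theorem}

\paragraph{Proof of Theorem \ref{line}}
The synchronous states are $0$ and $\pm\sqrt{3/2}$, and $p>0$ means $g>-\frac1{2n}$. Put $s=1/(6g)$, so that $3s+n=p/g=3n/\kappa$. Let $j$ have $k_r$ labels equal to $r$, and put $v_r=\cos(\varphi+2\pi r/3)$. Since $4v_r^3=\cos3\varphi+3v_r$ and $\sum v_r=0$,
\[
4\sum_r(s+k_r)v_r^3=(3s+n)\,f_{\kappa\zeta_j}(\varphi).
\]
Each real projective root of \eqref{cubic} gives two values of $\varphi$. So $\nu(\kappa\zeta_j,0)$ is $6$ if $\Psi_{k(j)}(s)>0$ and $2$ if $\Psi_{k(j)}(s)<0$. The exceptional lines of Lemma~\ref{red} meet $h=0$ in finitely many points, and \eqref{count} follows.

The ranges $-\frac1{2n}<g<0$ and $0<g<1$ correspond to $s<-n/3$ and $s>1/6$. A type with three equal parts has $\Psi_k\ge0$. For the other types, Lemma~\ref{quartic}(i) shows that the first range contains every $\sigma_k^-$ and no $\sigma_k^+$. The second contains no $\sigma_k^-$, and it contains $\sigma_k^+$ exactly when $\Psi_k(1/6)<0$. Within each range all sign changes have the same direction, so they cannot cancel in \eqref{count}. By Lemma~\ref{quartic}(ii) and (iii), all but $O(n)$ types share their roots with no other type. The number of jumps is therefore
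\[
\frac{n^2}{12}+\#\{k:\Psi_k(1/6)<0\}+O(n).
\]
At $s=1/6$, rescale $w$ to have sum $1$ and put $z=3\sum_r w_r\omega^r$. Over all orderings of all types, these points form a lattice of mesh $\Theta(1/n)$ in the triangle with vertices $3,3\omega,3\omega^2$, of area $27\sqrt3/4$. Moreover
\[
729\,(4e_1e_3-e_2^2)=27+8\re z^3-18|z|^2-|z|^4 .
\]
The right side is positive exactly inside the deltoid $2e^{i\theta}+e^{-2i\theta}$, which lies in the triangle and encloses area $2\pi$. So $\Psi_k(1/6)<0$ for $\frac{n^2}{12}\bigl(1-\frac{8\pi}{27\sqrt3}\bigr)+O(n)$ types. \qed

\paragraph{Proof of Theorem \ref{cells}}
On $P\cap\{p>0\}$ we use the coordinates $(\kappa,h,p,\epsilon)$, with
\[
g=\frac{\kappa p}{3n},\qquad \frac1b=1-p+\frac{\kappa p}3,\qquad a=-\tfrac23\,hbp^{3/2}.
\]
Fix $\kappa\ne0$ and $h$. As long as $b>0$, both $|g|$ and $bp^{3/2}$ increase with $p$, starting from $0$. The admissible $p$ therefore form a non-empty interval. So the projection to $(\kappa,h)$ is an open map onto $\{\kappa\ne0\}$ with connected fibres, and preimages of connected open sets are connected.

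\emph{Upper bound.} There are $O(n^2)$ values $\zeta_j$. For each of them, remove from the plane the lines of Lemma~\ref{red} and the zero set of the discriminant of the sextic $q^3(f_{\kappa\zeta_j}-h)$ in $q=e^{i\varphi}$. This discriminant has bounded degree and is non-zero at $\kappa=h=0$. Also remove the line $\kappa=0$ and the discriminant curve of $T(u)+\kappa u-h$. The number of steady states is locally constant on what is left, which has $O(n^4)$ components by (A). The region $p<0$ needs only $O(1)$ cells.

\emph{Walls.} Let $H(z)=\max f_z$, which is $1$-Lipschitz in $z$. Since $f_z''=-f_z-8\cos3\varphi$, the function $f_z$ is strictly concave wherever it exceeds $8$. For a non-critical value $h>8$, it follows that $\nu(z,h)$ is twice the number of critical points with value above $h$. This is non-increasing in $h$, and it drops at $h=H(z)$ if $H(z)>8$. For $\kappa>3$ there is exactly one synchronous state. So in the region $\kappa>3$, $h>8$, Lemma~\ref{red} shows that the total count drops whenever $h$ crosses a graph $h=H(\kappa\zeta_j)$ with $j$ non-constant. No cell of any decomposition can meet the preimage of such a graph.

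\emph{Crossings.} We have $H(x)=x+1$ for $x\ge0$, and $H(-x)=x-1$ for $x\ge9$. Let $\mathcal A$ and $\mathcal B$ be the sets of values $\zeta_j$ within $1/400$ of $0.35$ and of $-0.4$ respectively. Both discs lie inside the triangle with vertices $1,\omega,\omega^2$, so both sets have $\Theta(n^2)$ elements. For $\zeta\in\mathcal A$ and $\zeta'\in\mathcal B$ the Lipschitz bound gives
\[
H(30\zeta)>H(30\zeta'),\qquad H(50\zeta)<H(50\zeta'),
\]
and both graphs stay above $8$ for $30\le\kappa\le50$.

Let $\mathcal W$ be the union of all these graphs over $[30,50]$. It is semialgebraic, hence a finite plane graph. To each pair $(\zeta,\zeta')$ assign the leftmost point $(\kappa,h)$ at which their graphs meet. This is a vertex of $\mathcal W$ of degree at least $3$, and by \eqref{Lam} both $n\zeta$ and $n\zeta'$ lie in $K_{n/\kappa,h}\cap\Z[\omega]$. By Lemma~\ref{lattice}(ii), $\kappa$ is irrational for all but $o(n^4)$ pairs. By Lemma~\ref{lattice}(i), a vertex with irrational $\kappa$ is assigned to at most $64^2$ pairs. So $\mathcal W$ has $\gg n^4$ vertices of degree at least $3$. Only its $O(n^2)$ endpoints can have degree less than $2$. By Euler's formula, the number of bounded faces is at least $\frac12\sum_v(\deg v-2)\gg n^4$.

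The preimage of a bounded face is a non-empty open subset of $P$. On it $p\ge3ng/50>0$, so its boundary in $P$ avoids $p=0$ and lies over $\mathcal W$. It therefore contains every cell that it meets, and it meets at least one. Hence there are $\gg n^4$ cells. \qed

\paragraph{Proof of Theorem \ref{stable}}
(i) The derivative of $dx/dt$ with respect to $x$ is a symmetric matrix. Each of its eigenvalues $\eta$ contributes a $2\times2$ block to the Jacobian, with trace $\eta-\epsilon b$ and determinant $\epsilon(1-b\eta)$. Stability thus means $\eta<\beta$ for all $\eta$. Equivalently,
\[
M=\diag(x_i^2-1-ng+\beta)+g\one\one^{T}
\]
is positive definite. This settles the synchronous states. For $p>0$,
\[
M/p=\diag\bigl(\tfrac13T'(u_i)+\lambda-2\bigr)+\frac{\kappa}{3n}\one\one^T,\qquad\lambda\le2 .
\]
Suppose that $u_1,u_2,u_3$ are distinct. They are the three roots of some $T-c$, so $\sum_{i\le3}1/T'(u_i)=0$. The vector $\xi$ with $\xi_i=1/T'(u_i)$ for $i\le3$, and zeros elsewhere, then has $\xi^TM\xi=p(\lambda-2)|\xi|^2\le0$. So a stable state takes at most two values.

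Two values $u_+>u_-$ with $T(u_+)=T(u_-)$ can be written uniquely as $u_\pm=\frac12(\sin\psi\pm\sqrt3\cos\psi)$ with $|\psi|<\pi/2$. Then $T(u_\pm)=\sin3\psi$, and \eqref{cheb} becomes $h_m(\psi)=h$. On the zero-sum vectors supported in one cluster, $M/p$ acts as $d_+$ or $d_-$, with multiplicities $\ell-1$ and $n-\ell-1$. On the vectors constant on both clusters it has determinant $Q$ and trace $d_++d_-+\kappa/3$.

(ii) Raising $\lambda$ preserves positive definiteness, so it suffices to prove uniqueness for $\lambda=2$. With $\tau=\tan\psi$ we then have
\[
d_\pm=2(1\pm\sqrt3\,\tau)\cos^2\psi,\qquad Q=\tfrac43U(\tau)\cos^2\psi,\qquad h_m'(\psi)=U(\tau)\cos\psi,
\]
where
\[
U(\tau)=\frac{12}{1+\tau^2}-9+\frac\kappa2\bigl(1-\sqrt3\,m\tau\bigr).
\]
If $2\le\ell\le n-2$, or if $\kappa<0$, stability forces $d_\pm>0$, that is $|\tau|<1/\sqrt3$. On this range $U$ is concave. If $\kappa>0$ and $\ell=1$, stability forces $\tau<1/\sqrt3$. Here $m<0$, so $U$ increases for $\tau\le0$, and $U$ is positive for $|\tau|\le1/\sqrt3$. The case $\kappa>0$, $\ell=n-1$ is symmetric. In each case the allowed $\tau$ with $U>0$ form an interval. On it $h_m$ is strictly increasing, so $\psi$ is unique.

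A stable synchronous state is a root of $x^3/3-(1-1/b)x+a/b$ at which the derivative is positive, so there are at most two. The total is at most $2+\sum_{\ell=1}^{n-1}\binom n\ell=2^n$. For $a=0$, $b=2$ and small $g$, the $2^n$ states near $(\pm\sqrt{3/2},\dots,\pm\sqrt{3/2})$ are all stable.

Now let $\lambda\le2$ be arbitrary. The set $I=\{\psi:d_+>0,\ d_->0\}$ is a subinterval of $(-\pi/6,\pi/6)$, possibly empty. For $\psi\in I$, let $m(\psi)$ be the real solution $m$ of the linear equation $h_m(\psi)=h$. Substituting it and writing $y=\sin\psi$ gives
\[
Q=\tfrac{32}3y^4-(8+4\lambda)y^2-\tfrac43hy+\lambda^2+\tfrac13\kappa\lambda .
\]
On $I$ we have $|y|<\frac12$ and $\lambda>2y^2+2\sqrt3|y|\cos\psi\ge8y^2$. Hence $d^2Q/dy^2=128y^2-16-8\lambda<0$, and $I'=I\cap\{Q>0\}$ is an interval. A rank-one perturbation of a positive definite matrix has at most one non-positive eigenvalue, so the trace condition is automatic on $I'$. Thus $\ell\in[2,n-2]$ occurs exactly when $2\ell/n-1$ lies in the interval $m(I')$.

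(iii) Classify the points of $P$ by the following data:
\begin{itemize}
\item the number of stable synchronous states;
\item whether $\ell=1$ occurs, and whether $\ell=n-1$ occurs;
\item whether $p>0$ and $I'\neq\emptyset$, and if so, how many of the numbers $2\ell/n-1$ lie to the left of $m(I')$ and how many to the right.
\end{itemize}
These data determine the number of stable states, and they take $O(n^2)$ values. Each class is described by a formula that involves $n$ and at most four further values of $\ell$. Regarding these as real parameters, the classes belong to finitely many fixed semialgebraic families. By (A), the components of their interiors form a decomposition with $O(n^2)$ cells.

For the lower bound take $(b,\epsilon)$ near $(5,1/20)$, so that $\lambda=2$, and let $2.2<\kappa<2.8$ and $|h|<0.01$. For large $n$ these parameters lie in $P$. Since $U>0$ for $|\tau|\le1/\sqrt3$, a value $\ell\in[2,n-2]$ occurs exactly when $h_m(-\pi/6)<h<h_m(\pi/6)$, that is, when
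\[
m_-<\frac{2\ell}n-1<m_+,\qquad m_\pm=\frac{4h\pm(4+\kappa)}{3\kappa}.
\]
The pair $(-m_-,m_+)$ fills a fixed open subset of $(0.8,0.95)^2$. So there are $\gg n^2$ pairs $(\ell_1,\ell_2)$ in $[2,n/3]^2$ such that, on some open subset of $P$, these values are exactly $\ell_1\le\ell\le n-\ell_2$. They contribute $2^n-B_{\ell_1}-B_{\ell_2}$ stable states, where $B_\ell=\sum_{r<\ell}\binom nr$. Since $B_{\ell+1}>2B_\ell$ for $\ell\le n/3$, this contribution determines $\{\ell_1,\ell_2\}$. The synchronous states and $\ell=1,n-1$ together add one of at most nine numbers. Each cell therefore meets at most $18$ of these open sets, and each of the open sets meets a cell. \qed

\paragraph{Proof of Theorem \ref{weights}}
The steady states are the zeros of $G_i=x_i^3/3-x_i/2-g(L_\gamma x)_i$, where $(L_\gamma x)_i=\sum_l\gamma_{il}(x_i-x_l)$.

\emph{Upper bound.} The leading monomials of the $G_i$ are $x_i^3$, so $\mathbb R[g][x]/(G)$ is free of rank $3^n$ over $\mathbb R[g]$. The norm of $\det G_x$ is a polynomial $\Delta(g)$. It equals the product of $\det G_x$ over the complex zeros, counted with multiplicity. Every zero has $\max_i|x_i|^2=O(1+|g|)$, so each factor is $O(|g|^n)$ as $g\to\infty$, and $\deg\Delta\le n3^n$. Also $\Delta(0)\ne0$. The number of real zeros is locally constant where $\Delta\neq0$.

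\emph{Degenerate states at $\gamma\equiv1$.} Write $L$ for $L_\gamma$ at $\gamma\equiv1$. Let $k$ be regular with $k_2\ge1$, and put $s=\sigma_k^-$ and $g_0=1/(6s)$. Both numbers are irrational. At $g=g_0$, the eigenvalues of $G_x$ at the synchronous states are $-\frac12$, $-p$, $1$ and $1-ng_0$, and none is zero.

A non-synchronous state takes its values among the roots $v_0,v_1,v_2$ of some equation $v^3/3-pv=c$, say with multiplicities $k'_0,k'_1,k'_2$. It satisfies
\[
E(c):=c+g_0\sum_r k'_rv_r=\frac{g_0}{3p}\sum_r(s+k'_r)v_r^3=0 .
\]
The $v_r$ are distinct, since otherwise $v$ is proportional to a permutation of $(1,1,-2)$ and $s$ is rational. So $D_r=v_r^2-p\ne0$ and $dv_r/dc=1/D_r$. The matrix $G_x=\diag(x_i^2-p)+g_0\one\one^T$ is then singular exactly when $E'(c)=1+g_0\sum_rk'_r/D_r$ vanishes, that is, when $v$ is a multiple root of the binary cubic. By Lemma~\ref{quartic}(ii) this forces $k'=k$ up to order.

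Thus the degenerate states at $g_0$ consist of one pair $\pm x^{\mathcal P}$ for each partition $\mathcal P$ of the neurons into blocks of sizes $k_0,k_1,k_2$. They satisfy \eqref{mu} with $\mu\ne0$.

\emph{They are folds.} At $x=x^{\mathcal P}$ the kernel of $G_x$ is spanned by the vector with entries $1/(x_i^2-p)$. Since $3D_r=(v_r-v_{r+1})(v_r-v_{r+2})$, with indices modulo $3$, we may rescale it to the vector $\xi$ equal to $v_{r+1}-v_{r+2}$ on block $r$.

The second derivative of \eqref{cubic} at $v$ in the direction $(1,-1,0)$ is $-6\mu v_2/(v_0v_1)\ne0$, so the root is exactly double. Hence $E''(c)=-2g_0\sum_rk_rv_r/D_r^3\ne0$, which says that $\xi^TG_{xx}(\xi,\xi)\ne0$. For $i$ in block $r$ and $l$ in block $r+1$,
\begin{equation}\label{edge}
(\xi_i-\xi_l)(x_i-x_l)=3(v_r^2-v_{r+1}^2)=\frac{3\mu\,(k_{r+1}-k_r)}{w_rw_{r+1}}\ne0 .
\end{equation}
Summing over all links gives
\[
-\xi^TG_g=\xi^TLx=\frac{3\mu s}{F_k(s)}(k_0-k_1)(k_1-k_2)(k_2-k_0)\ne0 .
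\]
These are the two conditions for a non-degenerate fold. For $\gamma$ near $1$, the fold persists at an analytic value $g_{\mathcal P}(\gamma)$. The fold near $-x^{\mathcal P}$ occurs at the same value and in the same direction.

\emph{The folds separate.} Differentiating $G=0$ along the fold and multiplying by $\xi^T$ gives, at $\gamma\equiv1$,
\[
\frac{\partial g_{\mathcal P}}{\partial\gamma_{il}}=-g_0\,\frac{(\xi_i-\xi_l)(x_i-x_l)}{\xi^TLx}.
\]
By \eqref{edge} this vanishes exactly when $i$ and $l$ lie in the same block. So different partitions give different analytic functions, and for almost every $\gamma$ near $1$ their values are distinct. All other steady states at $g_0$ are non-degenerate, and the steady states are locally uniformly bounded. Hence the count changes by exactly $4$ at each $g_{\mathcal P}(\gamma)$.

Different regular types have different values $g_0$. We may therefore take $J_n$ to be the number of partitions into three non-empty blocks of regular type. A uniformly random labelling has $k_0-k_2\le n^{2/3}$ with probability $1-o(1)$, and any one type has probability $O(1/n)$. By Lemma~\ref{quartic}(iii), its type is regular with $k_2\ge1$ with probability $1-o(1)$. Each partition comes from six labellings, so $J_n=(\frac16-o(1))3^n$. \qed

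\end{document}
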